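# Near-Minimax Regret for Online Black-Box Convex Optimization under Noisy Multi-Point Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Online black-box prompt tuning evaluates a few perturbed prompts on each incoming sample and learns from the noisy losses. We determine how much this noise costs, up to logarithmic factors, when the losses are adversarial, convex, bounded and Lipschitz on the unit ball of $\mathbb R^d$. Suppose that the learner makes $2Q$ queries in each of $T$ rounds, and that each answer has bias at most $\Delta$ and variance at most $\sigma^2$, with both bounds known. For all values of these five parameters, the minimax regret is

$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt T+\sqrt{dT/Q}+T\min\big(d^{1/4}\sqrt\nu,\ d\nu\big)\Big\}\Big),\qquad \nu=\Delta+\sigma\sqrt{\tfrac{d}{QT}},$$

where the hidden factors are powers of $\ln(3dQT)$. In particular, two queries with unbiased noise give regret $\widetilde O(\sqrt{dT}+\sigma d^{3/2}\sqrt T)$. The noiseless rate therefore survives noise of size $1/d$ at every horizon, whereas the usual gradient-estimation bound needs noise of size $1/\sqrt T$. The new upper bound is attained by a restarted zeroth-order Newton method that uses one eigendecomposition and two trust-region subproblems per round.

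## 1 Introduction

Generative models are often available only through their outputs, so their prompts must be tuned from loss values alone. Fang et al. (2026) formulated this task as an online problem. A low-dimensional soft prompt is perturbed twice on each sample of a stream, and the two losses are compared. The losses are corrupted by noise that is either bounded but otherwise arbitrary, or centered and sub-Gaussian. Their analysis bounds a local regret, which is built from gradients averaged along the trajectory.

This leaves a basic question open: *how much loss must a learner give up, relative to the best prompt, because its feedback is noisy?* For general Lipschitz losses, competing with the best point takes exponentially many rounds in the dimension even without noise. We therefore study convex losses. Because the noise may be biased, this also covers losses that are uniformly close to convex ones.

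Two kinds of guarantee are available for two queries and unbiased noise. Gradient estimation has regret $O(\sqrt{dT}+\sqrt{\sigma d}\,T^{3/4})$. This is optimal when $\sigma=0$, but the bound grows as $T^{3/4}$ for every fixed $\sigma>0$. One-point bandit algorithms have regret $\widetilde O(d^{3/2}\sqrt T)$ for $\sigma\le1$, which is a factor $d$ above the noiseless rate however small $\sigma$ is. Taken together, these bounds suggest that the advantage of a second query disappears over a long stream once there is any noise.

We show that the advantage persists, and we determine its size. The contributions are as follows. All of them concern bounded Lipschitz convex losses on the ball, with known horizon and noise bounds.

- We give Restarted Zeroth-order Newton (RZN), whose regret is $\widetilde O\big(\sqrt T+\sqrt{dT/Q}+\sigma d^{3/2}\sqrt{T/Q}+d\Delta T\big)$ (Theorem 4.11). The bound is linear in both noise levels and retains the noiseless rate.
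- We prove a lower bound for every $d,T,Q,\sigma,\Delta$, using oblivious adversaries (Theorem 4.13).
- The better of RZN and ordinary zeroth-order gradient descent matches this lower bound up to logarithmic factors (Corollary 4.14). Bias and variance enter only through the single number $\nu$, and the rate changes form at $\nu=d^{-3/2}$.

## 2 Related Works

### 2.1 Multi-Point Feedback and Noise

Flaxman et al. (2005) applied randomized gradient estimates to online convex optimization, and Agarwal et al. (2010) introduced multi-point feedback. The noiseless rates are due to Duchi et al. (2015) and Shamir (2017). We use Shamir's observation that a difference of two Lipschitz function values concentrates. Noisy gradient estimators were analyzed by Akhavan et al. (2022) and Gasnikov et al. (2022), among others. Proposition 4.12 is this standard analysis in our notation.

For a fixed function with adversarial errors, Risteski & Li (2016) showed that polynomially many queries reach accuracy $\varepsilon$ up to an error level of about $\max(\varepsilon^2/\sqrt d,\varepsilon/d)$, and not beyond it. They built on Belloni et al. (2015) and Singer & Vondrák (2015). The bias term in our lower bound is their threshold, and we reprove it for completeness. Loginov et al. (2026) study admissible noise for highly smooth offline problems. Cheng et al. (2026) study one-point regret for smooth convex losses under a perturbation budget.

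### 2.2 Bandit Convex Optimization

Bubeck et al. (2017) obtained $\mathrm{poly}(d,\log T)\sqrt T$ one-point regret in polynomial time. Lattimore & György (2023) and Fokkema et al. (2024) developed Newton methods that sample from an adaptive Gaussian. RZN takes its estimators and the form of its update from these methods, and its convex extension from the latter. Restarting when the regret is certified to be negative goes back to Hazan & Li (2016) and Bubeck et al. (2017).

The closest upper bound is the $\widetilde O(d^{3/2}\sqrt T)$ adversarial one-point bound of Bakhtiari et al. (2026). For $Q=1$, $\Delta=0$ and constant $\sigma$ we recover their rate, and we claim no novelty for that case. One-point lower bounds above $d\sqrt T$ have also appeared (Rajaraman, 2026). Our subject is the joint dependence on noise, dimension, horizon and number of queries. Our lower bound hides the comparator behind a convex wall, a device related to those of Risteski & Li (2016) and Bubeck et al. (2019).

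## 3 Method

### 3.1 Online Black-Box Optimization

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. In round $t$, an adversary who knows the past chooses a loss $f_t:\mathbb B\to\mathbb R$. The learner chooses $2Q$ points $x_{t,i}\in\mathbb B$ and receives the values $f_t(x_{t,i})+\delta_{t,i}$. The queries of a round cannot depend on the answers of that round. Throughout,

$$\Lambda=\ln(3dQT),\qquad \nu=\Delta+\sigma\sqrt{d/(QT)}.$$

**Evaluating outside the ball.** Put $\pi(x)=\max(1,|x|)$ and

$$e_t(x)=\pi(x)f_t\big(x/\pi(x)\big)+2(\pi(x)-1),\qquad x\in\mathbb R^d. \tag{1}$$

To *evaluate* $x$, the learner queries $x/\pi(x)$ and substitutes the answer into (1). The result is $e_t(x)+\pi(x)\delta$.

### 3.2 Adapting the Shape of the Perturbation

A small perturbation amplifies the noise, while a large one is costly where the loss is curved. RZN therefore draws both points of a pair independently from $N(z,P^{-1})$, and adds the estimated curvature to $P$.

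The initial standard deviation is only about $1/d$ in each direction. A difference of two exact values then also has size about $1/d$, which is why noise below this level is harmless. RZN also maintains a quadratic $\widehat\Gamma$ that estimates a certificate for its regret, and it restarts when the certificate becomes sufficiently negative.

### 3.3 Restarted Zeroth-Order Newton

Let $C_0$ be a sufficiently large absolute constant, and set

$$\lambda=1200\,d\Lambda^{3/2},\qquad \kappa=\frac1{100\lambda\sqrt\Lambda},\qquad V=\frac1\lambda+\sigma+\Delta,$$

$$M=V\sqrt{\frac{QT}d},\qquad \bar\nu=\Delta+V\sqrt{\frac d{QT}},\qquad \eta=\frac{\lambda^2}{C_0\Lambda^2(\sqrt T+\lambda T\bar\nu)}. \tag{2}$$

---

**Algorithm 1** RZN

To *start an epoch*, set $z\leftarrow0$, $P\leftarrow\lambda^2I$ and $\widehat\Gamma\leftarrow0$. Start an epoch, and then do the following in each round.

1. For $i=1,\dots,Q$, draw independent $Z_i,Z_i'\sim N(0,I)$. Evaluate $z+P^{-1/2}Z_i$ and $z+P^{-1/2}Z_i'$, obtaining $Y_i$ and $Y_i'$.
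2. Set $D_i=Y_i-Y_i'$ if $|Y_i-Y_i'|\le M$ and $|Z_i|^2\le9d\Lambda$. Otherwise set $D_i=0$.
3. Compute
$$\hat g=\frac1Q\sum_iD_iP^{1/2}Z_i,\qquad \widehat H=\frac1Q\sum_iD_iP^{1/2}(Z_iZ_i^\top-I)P^{1/2}.$$
4. Add $\eta\langle\hat g,z-y\rangle-\eta\kappa(y-z)^\top\widehat H(y-z)$ to the polynomial $\widehat\Gamma(y)$. Set $P\leftarrow P+\eta\kappa\widehat H$.
5. If $P\not\succeq\lambda^2I/2$ or $\max_{\mathbb B}\widehat\Gamma\le-\lambda^2$, start a new epoch. Otherwise set
$$z\leftarrow\arg\min_{y\in\mathbb B}\ 2\eta\langle\hat g,y\rangle+\|y-z\|_P^2.$$

---

Here $\|v\|_P^2=v^\top Pv$. Apart from $O(Qd^2+d^3)$ arithmetic operations, a round needs one eigendecomposition and two optimizations of a quadratic over a ball. These are trust-region subproblems (Moré & Sorensen, 1983), and we assume that they are solved exactly.

## 4 Analysis

### 4.1 Definitions

**Definition 4.1. Regret:** Let

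$$\mathfrak R(T)=\mathbb E\Big[\sum_{t=1}^T\frac1{2Q}\sum_{i=1}^{2Q}f_t(x_{t,i})-\min_{y\in\mathbb B}\sum_{t=1}^Tf_t(y)\Big].$$

The minimax regret $\mathfrak R^*(T)$ is the infimum over learners of the supremum over adversaries that satisfy the assumptions below. Learners know $d,T,Q,\sigma,\Delta$.

**Definition 4.2. Quantities of an epoch:** Number the rounds of an epoch from $1$, and let $z_s,P_s$ be the values used in round $s$. Let $\bar e_s,g_s,H_s$ be the value, gradient and Hessian at $z_s$ of $x\mapsto\mathbb E_Z\,e_s(x+P_s^{-1/2}Z)$. Define

$$L_t(y)=\eta\sum_{s\le t}\langle g_s,z_s-y\rangle,\qquad S_t(y)=\eta\kappa\sum_{s\le t}(y-z_s)^\top H_s(y-z_s),$$

$$\Gamma_t=L_t-S_t,\qquad A_t(y)=\lambda^2(1+|y|^2)+S_t(y).$$

The polynomials $\widehat L_t,\widehat S_t,\widehat\Gamma_t$ are defined in the same way from $\hat g_s,\widehat H_s$. Round $t$ is *regular* if

$$\lambda^2+\|y-z_t\|_{P_t}^2\le30A_{t-1}(y)\quad\text{for all }y\in\mathbb R^d. \tag{3}$$

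### 4.2 Assumptions

**Assumption 4.3. Losses:** Each $f_t:\mathbb B\to[-1,1]$ is convex and $1$-Lipschitz.

**Assumption 4.4. Noise:** Queries are answered in order. Let $\mathcal F$ contain everything generated up to and including a given query, including the random choices made so far by both sides. The noise $\delta$ of that query satisfies

$$|\mathbb E[\delta\mid\mathcal F]|\le\Delta,\qquad \operatorname{Var}(\delta\mid\mathcal F)\le\sigma^2.$$

Random numbers that the learner draws for later queries are independent of $\mathcal F$ and $\delta$.

*Remark* 4.5. A bounded error function $\delta(x)$ has $\sigma=0$, and centered sub-Gaussian noise has $\Delta=0$. If the true losses are within $\Delta$ of losses satisfying Assumption 4.3, the difference can be treated as bias. Measuring regret in the true losses then changes it by at most $2\Delta T$.

### 4.3 Lemmas

The first lemma removes the constraint on the queries. The second gives approximate affine minorants of a convex function that are valid on the whole ball, even far from where the Gaussian samples fall.

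**Lemma 4.6. Convex extension:** *The function $e_t$ is convex and $5$-Lipschitz on $\mathbb R^d$. It equals $f_t$ on $\mathbb B$, and $e_t(x)\ge f_t(x/\pi(x))$ for all $x$.*

**Lemma 4.7. Tilted tangent planes:** *Let $e$ be convex and $5$-Lipschitz, let $z\in\mathbb B$, and let $P\succeq dI$. Define $\bar e,g,H$ as in Definition 4.2. Then $|g|\le5$ and $0\le v^\top Hv\le5|v|\,\|v\|_P$ for all $v$. For all $y\in\mathbb B$ and all $h$ with $\|h\|_P\le1/(2\sqrt\Lambda)$,*

$$\bar e-e(y)\le2\operatorname{tr}(P^{-1}H)+\langle g+Hh,z-y\rangle+40/T.$$

The next two lemmas control the estimation error at all points simultaneously.

**Lemma 4.8. Concentration in a growing metric:** *Let $X_1,\dots,X_n$ be symmetric $m\times m$ martingale differences, and let $0\prec G_1\preceq\dots\preceq G_n$ be predictable. Suppose that $\widetilde X_k=G_k^{-1/2}X_kG_k^{-1/2}$ satisfies $\|\widetilde X_k\|\le1/\theta$ and $\|\mathbb E[\widetilde X_k^2\mid\text{past}]\|\le1/(n\theta^2)$. Then, with probability at least $1-6me^{-\theta\varepsilon}$,*

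$$-\varepsilon G_k\preceq\sum_{j\le k}X_j\preceq\varepsilon G_k\quad\text{for all }k.$$

**Lemma 4.9. Relative accuracy:** *Condition on the history at the start of an epoch. With probability at least $1-T^{-2}$, the following holds for every $t$ such that rounds $1,\dots,t$ of the epoch are played and are regular:*

$$|\widehat L_t-L_t|\le\frac{A_t}{40}\ \text{ and }\ |\widehat S_t-S_t|\le\frac{A_t}{40}\ \text{ on }\mathbb R^d,\qquad \eta^2\sum_{s\le t}\|\hat g_s\|^2_{P_s^{-1}}\le\frac{\lambda^2}2. \tag{4}$$

**Lemma 4.10. Regret of an epoch:** *On the event of Lemma 4.9, an epoch of length $n$ satisfies*

$$\max_{y\in\mathbb B}\sum_{s\le n}\big(\bar e_s-f_s(y)\big)\le\frac{40n}T+\begin{cases}0&\text{if it ends with a restart,}\\ 3\lambda^2/\eta&\text{otherwise.}\end{cases}$$

### 4.4 The Regret Analysis

All statements in this section are under Assumptions 4.3 and 4.4. The letters $c,C$ denote positive absolute constants.

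**Theorem 4.11.** *If $d\le QT$, Algorithm 1 with the parameters (2) satisfies*

$$\mathfrak R(T)\le C\Lambda^2\big(\sqrt T+\sqrt{dT/Q}\big)+C\Lambda^{7/2}\,d\nu T.$$

**Proposition 4.12.** *If $d\le QT$, suitably tuned projected zeroth-order gradient descent satisfies*

$$\mathfrak R(T)\le C\big(\sqrt T+\sqrt{dT/Q}+d^{1/4}\sqrt\nu\,T\big).$$

**Theorem 4.13.** *Let*

$$\Phi=\min\Big\{T,\ \sqrt T+\sqrt{dT/Q}+T\min\big(d^{1/4}\sqrt\nu,\ d\nu\big)\Big\}.$$

*For all $d,T,Q\ge1$ and $\sigma,\Delta\ge0$, every learner has $\mathfrak R(T)\ge c\Phi/\Lambda$ against some oblivious adversary. The noise can be taken to be either independent Gaussian noise or a fixed bounded function of the query.*

Regret is always at most $2T$, and $\Phi=T$ when $d>QT$. The three statements therefore give the following result.

**Corollary 4.14.** *For all $d,T,Q\ge1$ and $\sigma,\Delta\ge0$,*

$$c\,\Lambda^{-1}\Phi\le\mathfrak R^*(T)\le C\Lambda^{7/2}\Phi.$$

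*Remark* 4.15. For $Q=1$ and $\Delta=0$, the rates are as follows, up to logarithmic factors and the cap at $T$.

| Regime | Minimax regret |
|---|---|
| $\sigma\le\max(1/d,\,1/\sqrt T)$ | $\sqrt{dT}$ |
| larger $\sigma$, and $T\le\sigma^2d^4$ | $\sqrt{\sigma d}\,T^{3/4}$ |
| larger $\sigma$, and $T\ge\sigma^2d^4$ | $\sigma d^{3/2}\sqrt T$ |

**Proof skeleton of Theorem 4.11:** The Newton update uses only half of the curvature that is subtracted in $\Gamma$. Until a restart, the unused half keeps the maximizer of $\Gamma$ close to every earlier iterate, in that iterate's own metric. By Lemma 4.7, the tangent plane of $\Gamma$ at its maximizer then bounds the regret against the entire ball. Completed epochs contribute almost nothing, and the last one contributes $O(\lambda^2/\eta)$.

**Proof skeleton of Theorem 4.13:** The main case runs $K$ independent linear bandit problems in succession. A convex wall confines useful queries to a ball of radius about $K^{-1/2}$. The wall has a narrow opening that is determined by the future problems, so the learner cannot find it. One comparator, placed in this opening, does well on all $K$ problems. The construction works up to $K\approx d/\Lambda$.

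The full proofs are in Appendix A.

## 5 Discussion

### 5.1 When Adaptation Helps

When $\nu\ge d^{-3/2}$, plain zeroth-order gradient descent is already minimax optimal up to logarithmic factors. In this range, no momentum, window or rescaling can improve its worst-case rate on our class by more than such factors. Below this threshold RZN is near-optimal, and it adapts the distribution of the queries as well as the step. Additional queries reduce $\nu$ until it reaches the order of $\Delta$.

### 5.2 Limitations

The results do not cover general nonconvex losses. The lower bound in $\sigma$ uses losses that change over time, so it does not determine the complexity of minimizing one fixed function. The algorithms need bounds on $\sigma$ and $\Delta$. The constants in (2) are large, and we report no experiments.

## 6 Conclusion

For bounded Lipschitz convex losses on the Euclidean ball, we have determined the minimax regret under noisy multi-point feedback up to logarithmic factors. Until the regret becomes linear, noise adds about $\min(d^{1/4}\sqrt\nu,d\nu)$ per round to the noiseless rate.

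# A Regret Analysis

## A.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. In the proofs of the lemmas, $C$ does not depend on $C_0$.

A polynomial $p$ of degree at most two is identified with the symmetric matrix for which $p(y)=(1,y)^\top p\,(1,y)$. Pointwise inequalities on $\mathbb R^d$ are then equivalent to semidefinite inequalities.

The quadratic part of $A_t$ is

$$\bar P_{t+1}=\lambda^2I+\eta\kappa\sum_{s\le t}H_s.$$

Since $H_s\succeq0$, the polynomials $A_t$ increase with $t$, and $\sqrt{A_t}$ is the Euclidean norm of an affine map. Hence

$$\big|\sqrt{A_t(y)}-\sqrt{A_t(y')}\big|\le\|y-y'\|_{\bar P_{t+1}}\le\sqrt{A_t(y)}+\sqrt{A_t(y')}. \tag{5}$$

## A.2 Proofs of the Upper Bounds

**Proof of Lemma 4.6.** The function $\psi(x,s)=sf_t(x/s)+2(s-1)$ is jointly convex on the convex set $\{s\ge\pi(x)\}$. It is $1$-Lipschitz in $x$. For $s'>s\ge\pi(x)$,

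$$\psi(x,s')-\psi(x,s)=(s'-s)\big(f_t(x/s')+2\big)+s\big(f_t(x/s')-f_t(x/s)\big).$$

The last term has absolute value at most $s'-s$. Thus $\psi$ is nondecreasing and $4$-Lipschitz in $s$. It follows that $e_t(x)=\min_{s\ge\pi(x)}\psi(x,s)$ is convex. Comparing two points at the larger of their two values of $\pi$ shows that $e_t$ is $5$-Lipschitz. Finally, $e_t(x)-f_t(x/\pi)=(\pi-1)(f_t(x/\pi)+2)\ge0$. ∎

**Proof of Lemma 4.7.** Let $X=z+P^{-1/2}Z$. Gaussian integration by parts gives

$$g=\mathbb E\nabla e(X),\qquad H=\mathbb E\big[\nabla e(X)(P^{1/2}Z)^\top\big].$$

These formulas give the upper bounds on $|g|$ and $v^\top Hv$. Convexity gives $H\succeq0$.

Define $\beta(y)=e(y)-e(X)-\langle\nabla e(X),y-X\rangle$, so that $0\le\beta(y)\le10|y-X|$. Since $\mathbb E|X-z|^2\le1$, we have $\|\beta(z)\|_2\le10$ and $\|\beta(y)\|_2\le30$. Moreover,

$$e(z)-e(y)=\langle\nabla e(X),z-y\rangle+\beta(z)-\beta(y).$$

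Multiply this identity by $\vartheta=1+\langle P^{1/2}h,Z\rangle$ and take expectations:

$$e(z)-e(y)=\langle g+Hh,z-y\rangle+\mathbb E[\vartheta\beta(z)]-\mathbb E[\vartheta\beta(y)].$$

A standard normal $\xi$ satisfies $\mathbb E(\xi-a)_+^2\le e^{-a^2/2}$ for $a\ge0$. Therefore both $(-\vartheta)_+$ and $(\vartheta-2)_+$ have $L^2$ norm at most $e^{-\Lambda}\le1/T$. By Cauchy–Schwarz,

$$\mathbb E[\vartheta\beta(z)]-\mathbb E[\vartheta\beta(y)]\le2\mathbb E\beta(z)+40/T.$$

Now $\mathbb E\beta(z)=\operatorname{tr}(P^{-1}H)-(\bar e-e(z))$, and $\bar e-e(z)\ge0$ by Jensen's inequality. Adding $\bar e-e(z)$ to the bound on $e(z)-e(y)$ proves the claim. ∎

**Proof of Lemma 4.8.** We adapt the argument of Ahlswede & Winter (2002). Put $U_k=G_k^{-1/2}(\sum_{j\le k}X_j)G_k^{-1/2}$, with $U_0=0$ and $G_0=G_1$. Then

$$U_k=JU_{k-1}J^\top+\widetilde X_k,\qquad J=G_k^{-1/2}G_{k-1}^{1/2}.$$

The matrix $J$ is predictable and $\|J\|\le1$. Multiplying by a contraction does not increase any singular value, so $\operatorname{tr}\cosh(\theta JU_{k-1}J^\top)\le\operatorname{tr}\cosh(\theta U_{k-1})$.

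Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E[e^{\pm\theta\widetilde X_k}\mid\text{past}]\preceq(1+1/n)I$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ now shows that $(1+1/n)^{-k}\operatorname{tr}\cosh(\theta U_k)$ is a supermartingale that starts at $m$. If $\|U_k\|>\varepsilon$, its value exceeds $e^{\theta\varepsilon}/6$. Ville's inequality completes the proof. ∎

**Proof of Lemma 4.9.**

*Step 1: one pair.* Condition on the history before a pair and drop the indices. Let $X,X'$ be the two evaluated points and put

$$W=Y-Y'=e(X)-e(X')+\pi(X)\delta-\pi(X')\delta'.$$

Step 5 of the algorithm ensures that $P\succeq\lambda^2I/2$. Gaussian concentration for Lipschitz functions therefore gives $\|e(X)-e(X')\|_4\le C/\lambda$. Also $\|\pi(X)\|_4\le2$. By Assumption 4.4 and Hölder's inequality, every function $\chi=\chi(Z)$ satisfies

$$\|W\chi\|_2\le CV\|\chi\|_4. \tag{6}$$

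Now let $\chi$ be $\langle v,Z\rangle$ or $\langle v,Z\rangle^2-1$, with $|v|=1$. Since $\mathbb E[e(X')\chi]=0$, we have $|\mathbb E[W\chi]-\mathbb E[e(X)\chi]|\le C\Delta$. Using (6) and $\Pr(|Z|^2>9d\Lambda)\le e^{-2\Lambda}$, the truncation error satisfies

$$\mathbb E|(W-D)\chi|\le\frac{\mathbb E[W^2|\chi|]}M+\|W\chi\|_2\,e^{-\Lambda}\le CV\sqrt{\frac d{QT}}.$$

Therefore

$$|\mathbb E[D\chi]-\mathbb E[e(X)\chi]|\le C\bar\nu. \tag{7}$$

*Step 2: matrix form.* Put $u=P^{1/2}(y-z)/\lambda$. The pair contributes $(\eta\lambda/Q)(1,u)^\top N(1,u)$ to $\widehat L$ and to $\widehat S$, where respectively

$$N=-\frac D2\begin{pmatrix}0&Z^\top\\Z&0\end{pmatrix},\qquad N=\kappa\lambda D\begin{pmatrix}0&0\\0&ZZ^\top-I\end{pmatrix}.$$

Let $N^\circ$ be the expectation of the same matrix with $e(X)$ in place of $D$. By Gaussian integration by parts, $N^\circ$ gives exactly a $1/Q$ share of the round's increment of $L$ or $S$. Since $\kappa\lambda\le1$, the truncation, (6) and (7) give

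$$\|N\|\le9d\Lambda M,\qquad\|\mathbb EN^2\|\le CdV^2,\qquad\|\mathbb EN-N^\circ\|\le C\bar\nu. \tag{8}$$

For the middle bound, apply (6) to $\chi=|Z|$ and $\chi=|(ZZ^\top-I)v|$. Both have $L^4$ norm at most $C\sqrt d$.

Let $\Xi$ be the matrix with $\Xi(1,y)=\lambda(1,u)$. As a polynomial in $y$, the pair's contribution has matrix $\frac\eta{\lambda Q}\Xi^\top N\Xi$. In a regular round $t$, condition (3) says that $\|\Xi A_{t-1}^{-1/2}\|^2\le30$.

*Step 3: summation.* The parameters satisfy

$$\frac\eta\lambda\le\frac1{C_0\Lambda^2T\bar\nu},\qquad\frac{dM}Q=V\sqrt{\frac{dT}Q}\le T\bar\nu. \tag{9}$$

Center the contribution of each pair at its conditional mean, and use the metric $A_{t-1}$ for the pairs of round $t$. From the first irregular round onward, or after the epoch ends, set the increments to zero and freeze the metric. This defines a martingale with $QT$ steps. By (8) and (9), its normalized increments satisfy

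$$\|\widetilde X_k\|\le\frac C{C_0\Lambda},\qquad QT\,\|\mathbb E[\widetilde X_k^2\mid\text{past}]\|\le\frac C{C_0^2\Lambda^4}.$$

For large $C_0$, Lemma 4.8 applies with $\theta=800\Lambda$ and $\varepsilon=1/80$. It bounds the centered error by $A_t/80$. The accumulated bias is at most $CT\bar\nu(\eta/\lambda)A_t\le A_t/80$. This proves the first two claims in (4).

For the third claim, stack the vectors $(\eta/\lambda)P_s^{-1/2}\hat g_s$ in $\mathbb R^{dT}$. Each pair adds $\frac\eta{\lambda Q}DZ$ to one block. Represent the stacked vector as the off-diagonal block of a symmetric matrix of order $dT+1$. The same increment bounds hold with the identity metric, so the centered part has length at most $1/80$.

By (7), $|\mathbb E[DZ]|\le\|g\|_{P^{-1}}+C\bar\nu\le C(1/\lambda+\bar\nu)$. The remaining part therefore has length at most

$$C\frac\eta\lambda\sqrt T\Big(\frac1\lambda+\bar\nu\Big)\le\frac C{C_0}.$$

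The total length is at most $1/2$, which proves the third claim. The three applications of Lemma 4.8 fail with total probability at most $36dTe^{-10\Lambda}\le T^{-2}$. ∎

**Proof of Lemma 4.10.**

*Step 1: every round is regular.* Round $1$ is regular by its initialization. Suppose that rounds $1,\dots,t$ are regular. Comparing quadratic parts in (4) gives

$$\tfrac{39}{40}\bar P_s\preceq P_s\preceq\tfrac{41}{40}\bar P_s\qquad(s\le t+1). \tag{10}$$

In particular, $P_{s+1}\succeq P_s/2$ for $s\le t$, and the test $P\not\succeq\lambda^2I/2$ does not trigger a restart.

Define $z_{t+1}$ by the update rule even if the epoch ends at $t$. The point $z_{s+1}$ is the projection of $z_s-\eta P_{s+1}^{-1}\hat g_s$ onto $\mathbb B$ in the norm $\|\cdot\|_{P_{s+1}}$. Hence, for $y\in\mathbb B$,

$$\|z_{s+1}-y\|^2_{P_{s+1}}\le\|z_s-y\|^2_{P_{s+1}}-2\eta\langle\hat g_s,z_s-y\rangle+2\eta^2\|\hat g_s\|^2_{P_s^{-1}}.$$

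Substitute $P_{s+1}=P_s+\eta\kappa\widehat H_s$ in the first term on the right, sum over $s$, and use (4). Since $2\widehat L_t-\widehat S_t=2\widehat\Gamma_t+\widehat S_t$, we obtain

$$\|z_{t+1}-y\|^2_{P_{t+1}}+2\widehat\Gamma_t(y)+\widehat S_t(y)\le2\lambda^2\qquad(y\in\mathbb B). \tag{11}$$

Removing the hats from $2\widehat L_t-\widehat S_t$ costs at most $3A_t/40$. Also $S_t\ge A_t-2\lambda^2$ on $\mathbb B$. Thus

$$2\Gamma_t+0.9A_t\le4\lambda^2\quad\text{on }\mathbb B. \tag{12}$$

If there is no restart at $t$, some $y_t\in\mathbb B$ has $\widehat\Gamma_t(y_t)>-\lambda^2$. By (11) and (4),

$$\|z_{t+1}-y_t\|^2_{P_{t+1}}+\tfrac{39}{40}A_t(y_t)\le6\lambda^2,\qquad\Gamma_t(y_t)\ge-2\lambda^2. \tag{13}$$

These inequalities also hold for $t=0$, with $y_0=0$. Together with (5) and (10), they give $A_t(z_{t+1})\le13\lambda^2$. Since $A_t\ge\lambda^2$, every $y\in\mathbb R^d$ then satisfies

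$$\|y-z_{t+1}\|^2_{P_{t+1}}\le\tfrac{41}{20}\big(A_t(y)+13\lambda^2\big)\le29A_t(y).$$

So round $t+1$ is regular.

*Step 2: the maximizer of the certificate.* Let $y^*$ maximize $\Gamma_n$ over $\mathbb B$. By Lemma 4.7 and (13), the last round lowers the value at $y_{n-1}$ by at most $10\eta+10\sqrt6\,\eta\kappa\lambda\le\lambda^2$. Hence $\Gamma_n(y^*)\ge-3\lambda^2$, and (12) gives $A_n(y^*)\le12\lambda^2$. Regularity and the monotonicity of $A_s$ imply

$$\|y^*-z_s\|_{P_s}\le19\lambda\qquad(s\le n). \tag{14}$$

Inequality (12) also gives $\Gamma_n(y^*)\le2\lambda^2$.

If the epoch ends with a restart, then $\Gamma_n(y^*)\le-\lambda^2/2$. Otherwise (12) would give $A_n(y^*)\le6\lambda^2$, and hence $\widehat\Gamma_n(y^*)\ge\Gamma_n(y^*)-A_n(y^*)/20>-\lambda^2$. This contradicts the restart.

*Step 3: the cost of exploration.* For a unit vector $v$, Lemma 4.7 and (10) give $v^\top H_sv\le6\|v\|_{\bar P_s}$. We also have $6\eta\kappa\le\lambda\le\|v\|_{\bar P_s}$. It follows that

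$$\eta\kappa H_s\preceq\bar P_s,\qquad \|v\|_{\bar P_{s+1}}\le\|v\|_{\bar P_s}+\lambda.$$

In particular, $\bar P_{n+1}\preceq\lambda^2(1+T)^2I$. Using $x\ln2\le\ln(1+x)$ on $[0,1]$,

$$2\sum_{s\le n}\operatorname{tr}(P_s^{-1}H_s)\le\frac{80}{39\,\eta\kappa\ln2}\ln\frac{\det\bar P_{n+1}}{\det\bar P_1}\le\frac{6d\Lambda}{\eta\kappa}=\frac{\lambda^2}{2\eta}. \tag{15}$$

*Step 4: comparison with any point.* Put $h_s=2\kappa(y^*-z_s)$. By (14), $\|h_s\|_{P_s}\le1/(2\sqrt\Lambda)$. Moreover,

$$\nabla\Gamma_n(y^*)=-\eta\sum_{s\le n}(g_s+H_sh_s).$$

For every $y\in\mathbb B$, first-order optimality of $y^*$ and $S_n\ge0$ give

$$\eta\sum_{s\le n}\langle g_s+H_sh_s,z_s-y\rangle=L_n(y^*)-2S_n(y^*)+\langle\nabla\Gamma_n(y^*),y-y^*\rangle\le\Gamma_n(y^*).$$

Lemma 4.7 is a deterministic statement about all admissible $h$, so it applies to these $h_s$. Together with (15), it yields

$$\sum_{s\le n}\big(\bar e_s-f_s(y)\big)\le\frac{\lambda^2/2+\Gamma_n(y^*)}\eta+\frac{40n}T.$$

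The two upper bounds on $\Gamma_n(y^*)$ from Step 2 finish the proof. ∎

**Proof of Theorem 4.11.** Let $a_t$ be the expected average loss in round $t$, given $f_t$ and the earlier rounds. Then $a_t\le1$, and $a_t\le\bar e_t$ by Lemma 4.6. Also

$$\mathfrak R(T)=\mathbb E\max_{y\in\mathbb B}\sum_t\big(a_t-f_t(y)\big).$$

There are at most $T$ epochs, so the event of Lemma 4.9 holds in all of them with probability at least $1-1/T$. On this event we sum Lemma 4.10, noting that only the last epoch can end without a restart. On the complement we use the bound $2T$. Thus

$$\mathfrak R(T)\le3\lambda^2/\eta+42=3C_0\Lambda^2(\sqrt T+\lambda T\bar\nu)+42.$$

When $d\le QT$, we have $\lambda T\bar\nu\le\sqrt{dT/Q}+2\lambda T\nu$. Substituting the value of $\lambda$ proves the theorem. ∎

**Proof of Proposition 4.12.** We may assume $d^{1/4}\sqrt\nu\le1$, since otherwise the bound is trivial. Put $\mu=\max(1/T,d^{1/4}\sqrt\nu)$. In each round, evaluate $z_t\pm\mu u$ for $Q$ independent uniform unit vectors $u$. Let $\hat g_t$ be the average of the vectors $\frac d{2\mu}(Y-Y')u$.

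Let $e_{t,\mu}$ be the average of $e_t$ over balls of radius $\mu$. Without noise, each estimate has mean $\nabla e_{t,\mu}(z_t)$. It has second moment at most $Cd$, because a $1$-Lipschitz function on the unit sphere has variance at most $C/d$ (see Shamir, 2017). For a unit vector $v$, we have $\mathbb E|\langle u,v\rangle|\le d^{-1/2}$. Since $\pi\le2$ at the evaluated points, we can write

$$\hat g_t=\nabla e_{t,\mu}(z_t)+b_t+\zeta_t,\qquad|b_t|\le b:=\frac{2\Delta\sqrt d}\mu,\qquad\mathbb E|\zeta_t|^2\le s^2:=\frac CQ\Big(d+\frac{d^2(\sigma+\Delta)^2}{\mu^2}\Big),$$

where the $\zeta_t$ are martingale differences.

Projected gradient descent from $0$, with step size $1/((5+b+s)\sqrt T)$, gives

$$\mathbb E\max_{y\in\mathbb B}\sum_t\langle\hat g_t,z_t-y\rangle\le(5+b+s)\sqrt T.$$

Removing the $b_t$ costs at most $2bT$. Removing the $\zeta_t$ costs at most $\mathbb E|\sum_t\zeta_t|\le s\sqrt T$. Smoothing and perturbation cost at most $15\mu T$. By convexity and $d\le QT$,

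$$\mathfrak R(T)\le C\big(\sqrt T+\sqrt{dT/Q}+\mu T+\sqrt d\,\nu T/\mu\big).$$

The choice of $\mu$ gives the claim. ∎

## A.3 Proof of the Lower Bound

Let $\mathcal V=\{\pm d^{-1/2}\}^d$, and let $v^j$ denote $v$ with coordinate $j$ reversed. We use a standard form of Assouad's argument.

**Lemma A.1.** *Let $v$ be uniform on $\mathcal V$, and let a transcript have law $\mathbb P_v$ given $v$. Suppose that $\sum_j\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^j})\le I$ for every $v$. Then every $\mathbb B$-valued function $x$ of the transcript satisfies $\mathbb E\langle v,x\rangle\le\sqrt{I/d}$.*

*Proof.* By symmetry, $\mathbb E[v_jx_j]$ is the average over $v$ of $\frac12v_j(\mathbb E_vx_j-\mathbb E_{v^j}x_j)$. Cauchy–Schwarz and the inequality $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ give

$$|\mathbb E_vx_j-\mathbb E_{v^j}x_j|\le\big(2\mathbb E_vx_j^2+2\mathbb E_{v^j}x_j^2\big)^{1/2}\,\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^j})^{1/2}.$$

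Sum over $j$, average over $v$, and apply Cauchy–Schwarz once more. ∎

For $h\in\mathbb R^d$ and $r>0$, define the wall

$$\varphi_{h,r}(u)=\max\{\langle g,u\rangle:\ |g|\le1,\ \langle g,h\rangle\le r\}.$$

It is convex and $1$-Lipschitz, and it lies between $0$ and $|u|$. Moreover,

$$\varphi_{h,r}(h)\le r,\qquad\varphi_{h,r}(u)=|u|\ \text{ whenever }\langle u,h\rangle\le r|u|. \tag{16}$$

**Proof of Theorem 4.13.** Put $\Psi(a)=\min(1,d^{1/4}\sqrt a,da)$ and $\nu_\sigma=\sigma\sqrt{d/(QT)}$. The function $\Psi$ is concave and vanishes at $0$, so it is subadditive. Hence

$$\Phi\le\sqrt T+\min(T,\sqrt{dT/Q})+T\Psi(\nu_\sigma)+T\Psi(\Delta).$$

It suffices to force each term separately, up to a factor $c/\Lambda$. All losses below are drawn before play begins.

**(a) The term $\sqrt T$.** Use no noise, and let $f_t(x)=\pm x_1$ with independent fair signs. The learner's expected loss is zero. The best fixed point has expected loss at most $-c\sqrt T$.

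**(b) The term $\min(T,\sqrt{dT/Q})$.** This part follows Duchi et al. (2015). Use no noise, draw $v$ uniformly from $\mathcal V$, and put $\theta=\frac14\min(1,\sqrt{d/(QT)})$. Let

$$f_t(x)=\langle\gamma_t,x\rangle,\qquad\gamma_t=\frac{-\theta v+Z_t/\sqrt d}{8\sqrt\Lambda},$$

with independent standard Gaussian vectors $Z_t$.

A round reveals at most the projection $\Pi\gamma_t$ onto a subspace of dimension at most $2Q$. Reversing $v_j$ contributes $2\theta^2\Pi_{jj}$ to the divergence. Lemma A.1 applies with $I=4\theta^2QT$ and gives $\mathbb E\langle v,x_{t,i}\rangle\le1/2$. The queries of round $t$ are independent of $Z_t$, so the expected regret against $v$ is at least $T\theta/(16\sqrt\Lambda)$.

To satisfy Assumption 4.3, replace $\gamma_t$ by $0$ whenever $|\gamma_t|>1$. This happens in some round with probability $p\le Te^{-18\Lambda}$. By Cauchy–Schwarz, it changes the expected regret against $v$ by at most $4T\sqrt p\le T\theta/(32\sqrt\Lambda)$.

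**(c) The term $T\Psi(\nu_\sigma)$.** Let $\sigma>0$, and use independent $N(0,\sigma^2)$ noise. Set

$$s=\frac{d\sigma}{\sqrt{QT}},\qquad K_0=\min\Big\{T,\ \max\Big(1,\Big\lfloor\frac d{80\Lambda}\Big\rfloor\Big)\Big\},\qquad K=\min(K_0,\lceil1/s\rceil),$$

$$n=\lfloor T/K\rfloor,\qquad a=\frac1{2\sqrt K},\qquad\tau=\min\Big(\frac12,\frac{Ks}{72}\Big).$$

*The losses.* Draw $v_1,\dots,v_K$ independently and uniformly from $\mathcal V$. Put $m_k=a\sum_{l<k}v_l$ and $w=m_{K+1}$. Stage $k$ consists of $n$ rounds with the loss

$$f(x)=\tau\max\Big\{-\tfrac12\langle v_k,u\rangle,\ \varphi_{w-m_k,\,2a}(u)-3a\Big\},\qquad u=x-m_k.$$

Any remaining rounds have zero loss. If some $|m_k|$ with $k\le K+1$ exceeds $1$, use zero loss in all rounds instead. Assumption 4.3 then holds.

*The ideal game.* Run the same learner, with the same random numbers and noise, on the stage losses

$$f^\circ(x)=\tau\max\big\{-\tfrac12\langle v_k,u\rangle,\ |u|-3a\big\}.$$

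In this game, the queries of stage $k$ and their shifts $u$ are independent of $w-m_{k+1}$. Let $\mathcal E$ be the event that the following hold for every $k\le K$:

- $|m_{k+1}|\le1$;
- $\langle v_k,w-m_{k+1}\rangle\ge-a/2$;
- every ideal query of stage $k$ has $\langle u,w-m_{k+1}\rangle\le a|u|/2$.

If $K=1$, this event is certain. Otherwise $K\le d/(80\Lambda)$. Hoeffding's inequality then bounds the failure probability of each inner-product condition by $e^{-d/(8K)}\le e^{-10\Lambda}$. The coordinates of $m_k$ are independent and sub-Gaussian with variance proxy $1/(4d)$. Hence $\mathbb Ee^{d|m_k|^2}\le2^{d/2}$, and $\Pr(|m_k|>1)\le e^{-d/2}\le e^{-10\Lambda}$. Altogether,

$$\Pr(\mathcal E^c)\le4QTe^{-10\Lambda}\le a/128.$$

On $\mathcal E$, every ideal query satisfies $\langle u,w-m_k\rangle\le2a|u|$. By (16) and induction over the rounds, the real and ideal games have the same transcript. On the same event, $w\in\mathbb B$ and $f(w)\le-\tau a/4$ in every stage.

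*Information within a stage.* In the ideal game, condition on $v_1,\dots,v_{k-1}$ and on the earlier stages. If $|u|\ge6a$, then $f^\circ(x)=\tau(|u|-3a)$, which is positive and does not depend on $v_k$. If $|u|<6a$, reversing coordinate $j$ of $v_k$ changes $f^\circ(x)$ by at most $\tau|u_j|/\sqrt d$.

By the chain rule over the $2Qn$ answers, Lemma A.1 applies with $I=36Qn\tau^2a^2/(d\sigma^2)$. Write $\tilde u=u\,\mathbf 1\{|u|<6a\}$. Every query of the stage then satisfies

$$f^\circ(x)\ge-\tfrac\tau2\langle v_k,\tilde u\rangle,\qquad\mathbb E\langle v_k,\tilde u\rangle\le6a\sqrt{I/d}\le6a\cdot\frac{3\tau}{Ks}\le\frac a4.$$

*The regret.* Average $\tau a/4-\frac\tau2\langle v_k,\tilde u\rangle$ over the ideal queries of a round, and let $R^\circ$ be the sum of these averages over all stages. Then $|R^\circ|\le2\tau T$ and $\mathbb ER^\circ\ge nK\tau a/8\ge\tau aT/16$. The real regret is at least $R^\circ$ on $\mathcal E$, and it is always at least $-2\tau T$. Therefore

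$$\mathfrak R(T)\ge\frac{\tau aT}{16}-4\tau T\Pr(\mathcal E^c)\ge\frac{\tau aT}{32}\ge cT\min\big(K^{-1/2},s\sqrt K\big).$$

Note that $\Psi(\nu_\sigma)=\min(1,\sqrt s,s\sqrt d)$. There are three cases.

- If $K=\lceil1/s\rceil$, the bound is at least $cT\min(1,\sqrt s)$.
- If $K=K_0<1/s$ and $K_0<T$, then $K\ge d/(160\Lambda)$. The bound is at least $cTs\sqrt{d/\Lambda}$.
- If $K=T<1/s$, then $T\Psi(\nu_\sigma)\le T\sqrt s\le\sqrt T$, and part (a) applies.

**(d) The term $T\Psi(\Delta)$.** Put $\omega=\sqrt{20\Lambda/d}$.

If $\omega>1/4$, use the fixed loss $f(x)=\pm\min(1,\Delta)x_1$ with one fair sign, and let $\delta=-f$. The answers reveal nothing, so the regret is $T\min(1,\Delta)$. This is at least $cT\Psi(\Delta)/\Lambda$, because $d<320\Lambda$.

Otherwise, let $r$ be the point of $[\omega,1/4]$ nearest to $\sqrt{\Delta/\omega}$, and let $\tau=\min(1,\Delta/(4r^2\omega))$. Draw $v$ uniformly from $\mathcal V$ and define

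$$f(x)=\tau\max\{-r\langle v,x\rangle,\ \varphi_{v,r}(x)-2r\},\qquad f^\circ(x)=\tau\max\{0,|x|-2r\}.$$

Use $f$ in every round. By (16), $f(v)\le-\tau r$.

Call $x$ *typical* if $|\langle v,x\rangle|\le\omega|x|$. For typical $x$ we have $\varphi_{v,r}(x)=|x|$. If also $|x|\ge4r$, then $f(x)=f^\circ(x)$. If instead $|x|<4r$, then

$$|f(x)-f^\circ(x)|\le4\tau r^2\omega\le\min(\Delta,\tau r/4).$$

Let $\delta=f^\circ-f$ at typical points and $\delta=0$ elsewhere.

When the learner is run on $f^\circ$, its queries are independent of $v$. They are all typical except with probability $p\le4QTe^{-10\Lambda}\le r/8$. When they are all typical, the real run is the same, and every query has loss at least $-\tau r/4$. Hence

$$\mathfrak R(T)\ge\tfrac34(1-p)\tau rT-2p\tau T\ge\tfrac14\tau rT\ge cT\min\Big(1,\sqrt{\frac\Delta\omega},\frac\Delta{\omega^2}\Big)\ge\frac{cT\Psi(\Delta)}\Lambda.$$

This completes the proof. ∎
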